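# Joint Bounds on Probabilities of Causation: from Single Queries to Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-valued probabilities of causation (PoCs) have closed-form bounds that are sharp for each query separately. However, quantities such as the mean outcome under perfectly personalized treatment are sums of nested PoCs, and all the terms must come from one causal model. This paper determines how much of the separate bounds one model can attain. For any chain of nested queries, we prove that all lower bounds are attained together. With three or more treatments the upper bounds need not be, and we derive the complete family of inequalities that replaces them. We then find the exact worst-case loss. One model can always reach the midpoints of all the intervals, one can come within $1/6$ of all the upper bounds, and one can reach a fraction $c_n$ of all the upper bounds. Here $c_n$ is an explicit expression in Fibonacci numbers that decreases to $(35+\sqrt5)/61\approx0.6104$. All three constants are optimal for every number $n\ge3$ of treatments. For threshold queries that are not nested, the optimal fraction falls to $1/(n-1)$.

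## 1 Introduction

In medicine, education and marketing, a decision maker often wants to know how much could be gained by giving every individual the treatment that suits them best. With a graded outcome, the answer involves several probabilities of causation at once: the fraction who would do poorly under every treatment, the fraction who would do at most moderately well under every treatment, and so on. Adding the sharp bounds on these fractions gives a valid bound. That bound is sharp only if a single population can attain all of its terms.

Pearl [1999] defined the binary PoCs, and Tian and Pearl [2000] bounded them sharply from experimental and observational data. Li and Pearl [2024] gave recursive bounds for multi-valued variables. Shu, Wang and Li [2025] replaced these by closed forms, which Shu and Li [2026] proved sharp in every dimension. Tabri [2026] obtained sharp bounds on a single joint probability under general patterns of missing data. These bounds all concern one query at a time.

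Simultaneous attainment is understood in two neighbouring settings. With experimental data alone, both bounds on the distribution of the best potential outcome are attained at all thresholds together. One is attained by the comonotone coupling and the other by the coupling of Lai and Robbins [1976]. Shahn [2026] extends this to sequential treatments. With both kinds of data and a binary treatment, each potential outcome has an identified distribution within each treatment group, so the classical couplings apply group by group [Sakaguchi, 2025; Tabri, 2026]. Tabri also observes that in his general setting, pointwise sharpness need not be uniform.

With three or more treatments, the within-group distributions are no longer identified, and different queries can require different ones. To our knowledge, this conflict has not been characterized or measured. We do both for nested queries. The question resembles incremental maximization [Bernstein et al., 2017], where one growing solution is compared with a sequence of optima, although the constraints here are different.

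### 1.1 Key Contributions

- We prove that the closed-form lower bounds of any chain are attained by one model. This gives a sharp closed-form upper bound on the value of perfect personalization.
- We derive cross-level inequalities that characterize which values one model can reach at all levels of a chain.
- We find the optimal constants for simultaneously approaching the upper bounds, in width, in absolute error and in ratio, for every number of treatments.
- We show that nesting is essential for a ratio that does not depend on the number of treatments.

## 2 Preliminaries

The treatment $X$ takes values $x_1,\dots,x_n$ with $n\ge2$, and the outcome $Y$ takes finitely many values. The data are the experimental probabilities $P(y_{x_i})=P(Y_{x_i}=y)$ and the observational probabilities $P(x_i,y)$. We assume the necessary condition $P(x_i,y)\le P(y_{x_i})$.

A *compatible model* is a Structural Causal Model (SCM) that reproduces the data. Confounding is unrestricted. Every joint distribution of $(X,Y_{x_1},\dots,Y_{x_n})$ therefore defines an SCM, with $Y=Y_X$. We write $r^+=\max\{r,0\}$.

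**Definition 1 (Query).** A query is an event
$$Q=\{Y_{x_1}\in B_1,\ \dots,\ Y_{x_n}\in B_n,\ (X,Y)\in R\},$$
where each $B_i$ is a set of outcomes and $R$ is a set of treatment–outcome pairs.

The families PNS($k$), PSub($k,p$), PRep($k,q$) and PN($k,p,q$) of Shu et al. [2025] all have this form. Put $A_i=\{y\in B_i:(x_i,y)\in R\}$ and
$$p_i=P(x_i),\qquad a_i=P(x_i,Y\in A_i),$$
$$b_i=P(Y_{x_i}\in B_i)-P(x_i,Y\in B_i),\qquad d_i=1-p_i-b_i.$$
In every compatible model, $b_i=P(Y_{x_i}\in B_i,X\ne x_i)$ and $d_i=P(Y_{x_i}\notin B_i,X\ne x_i)$. In this notation, the closed-form bounds read $L\le P(Q)\le U$, where
$$L=\max\Big\{0,\ \ \sum_i a_i-\sum_i d_i,\ \ \max_k\Big(a_k-\sum_{i\ne k}d_i\Big)\Big\},\tag{1}$$
$$U=\min\Big\{\sum_i a_i,\ \ \min_i\,(a_i+b_i),\ \ \min_{|S|\ge2}\frac{1}{|S|-1}\sum_{i\in S}b_i\Big\}.\tag{2}$$
Here $S$ ranges over subsets of $\{1,\dots,n\}$.

**Definition 2 (Chain and reachability).** Queries $Q_1,\dots,Q_K$ form a *chain* if their defining sets $B_i^t$ and $R^t$ are nondecreasing in the level $t$. A vector $q$ with $0\le q_1\le\dots\le q_K$ is *reachable* if one compatible model satisfies $P(Q_t)\ge q_t$ for all $t$.

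We write $a_i^t,b_i^t,d_i^t,L_t,U_t$ for the quantities belonging to $Q_t$, and set $q_0=a_i^0=b_i^0=0$. The numbers $d_i^t$ are nonincreasing in $t$, and the others are nondecreasing.

The events of PNS($n$), PNS($n-1$), …, PNS($1$) form a chain. For a second example, let $Y$ take real values $y_0<\dots<y_K$, and let $Y^{\max}=\max_iY_{x_i}$ be the best outcome available to an individual. The events $Q_t=\{Y^{\max}<y_t\}$ form a chain, and
$$E[Y^{\max}]=y_K-\sum_{t=1}^K(y_t-y_{t-1})\,P(Q_t).\tag{3}$$

## 3 Main Results

Unless stated otherwise, the data and the chain are arbitrary. All proofs are in the appendix.

### 3.1 Joint attainment of the lower bounds

**Theorem 3 (Joint lower bounds).** There is a compatible model with $P(Q_t)=L_t$ for every $t$.

In particular, one compatible distribution of $Y^{\max}$ stochastically dominates all the others. By (3), the bound
$$E[Y^{\max}]\le y_K-\sum_t(y_t-y_{t-1})L_t$$
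is sharp. This is the counterpart of the Lai–Robbins theorem for combined experimental and observational data.

### 3.2 Cross-level inequalities

The upper bounds are subject to constraints that link different levels.

**Theorem 4 (Reachability).** For $0\le q_1\le\dots\le q_K$, the following are equivalent.

**(a)** The vector $q$ is reachable.

**(b)** There are vectors $0\le z^1\le\dots\le z^K$ in $\mathbb R^n$ such that, for all $i$ and $t$,
$$\sum_j z_j^t=q_t,\qquad z_i^t\le a_i^t,\qquad \sum_{j\ne i}z_j^t\le b_i^t.\tag{4}$$

**(c)** We have $q_t\le\sum_ia_i^t$ for all $t$, and
$$q_s+\sum_{l=2}^m q_{t_l}\ \le\ \sum_{l=1}^m\big(a_{i_l}^s+b_{i_l}^{t_l}\big)\tag{5}$$
for all $m\ge1$, all distinct treatment indices $i_1,\dots,i_m$, all levels $t_1\ge\dots\ge t_m\ge1$, and all $0\le s\le t_m$.

For $K=1$, condition (c) says that $q_1\le U_1$, and (4) is the column allocation of Shu and Li [2026]. Taking $s=0$ and equal levels in (5) gives the terms with coefficient $1/(|S|-1)$ in (2). The new constraints arise because each treatment may be read at its own level.

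### 3.3 Optimal constants for the upper bounds

Let $F_0=0$, $F_1=1$, $F_{j+1}=F_j+F_{j-1}$ be the Fibonacci numbers. For $n\ge3$, define
$$c_n=\frac{2\,(F_n+F_{n-2}-1)}{3F_n+4F_{n-2}-4}.$$

**Theorem 5 (Joint upper bounds).** If $n=2$, then $(U_t)_t$ is reachable. If $n\ge3$, each of the following vectors is reachable:

- **(i) Width:** $q_t=L_t+\tfrac12(U_t-L_t)$.
- **(ii) Ratio:** $q_t=c_nU_t$.
- **(iii) Absolute error:** $q_t=(U_t-\tfrac16)^+$.

For every $n\ge3$, neither $\tfrac12$ nor $c_n$ can be increased, and $\tfrac16$ cannot be decreased. Moreover,
$$\tfrac23=c_3=c_4>c_5>c_6>\cdots,\qquad \lim_{n\to\infty}c_n=\frac{35+\sqrt5}{61}.$$

The case $n=2$ agrees with the known results for binary treatments. For $n\ge3$, the three vectors may need three different models. None of the constants depends on the length of the chain or on the number of outcome values.

**Corollary 6 (Weighted sums).** Let $n\ge3$ and $w_t\ge0$. Put $V_L=\sum_tw_tL_t$ and $V_U=\sum_tw_tU_t$. The compatible values of $\sum_tw_tP(Q_t)$ form the interval $[V_L,V^*]$, where $V^*$ is the maximum of $\sum_tw_tq_t$ under the constraints of Theorem 4(b). This is a linear program in $nK$ variables. Furthermore,
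$$V_U\ \ge\ V^*\ \ge\ \max\Big\{\frac{V_L+V_U}{2},\ \ c_nV_U,\ \ V_U-\frac16\sum_tw_t\Big\},$$
and each of the three constants is optimal.

Adding the separate bounds can therefore double the width of the sharp interval, but cannot do worse. For an outcome in $[0,1]$, it understates the sharp lower bound on $E[Y^{\max}]$ by at most $1/6$.

### 3.4 Queries that are not nested

For a real-valued outcome, a *threshold query* is an event $\{Y_{x_1}\le\theta_1,\dots,Y_{x_n}\le\theta_n\}$. Their probabilities make up the joint distribution function of the potential outcomes.

**Theorem 7 (All threshold queries).** One compatible model satisfies $P(Q)\ge U(Q)/(n-1)$ for every threshold query $Q$. The factor $1/(n-1)$ is optimal for every $n\ge2$, even with a binary outcome.

With experimental data alone, the comonotone coupling attains the corresponding upper bounds exactly, for every $n$.

## 4 Examples

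In both examples, poor, moderate and good outcomes are scored $0$, $1$ and $2$. We take $Q_1=\{Y^{\max}=0\}$ and $Q_2=\{Y^{\max}\le1\}$, so that $E[Y^{\max}]=2-P(Q_1)-P(Q_2)$. Frequencies are treated as population probabilities.

### 4.1 A Benefit of Personalization That Separate Bounds Miss

A clinic asks whether matching patients to treatments could improve on giving everyone the best single treatment. Its hypothetical data are in Tables 1 and 2.

| | Treatment 1 | Treatment 2 | Treatment 3 |
|---|---|---|---|
| poor | 100 | 100 | 100 |
| moderate | 200 | 100 | 100 |
| good | 0 | 100 | 100 |

*Table 1: Experimental data, with 300 patients per arm.*

| | Treatment 1 | Treatment 2 | Treatment 3 |
|---|---|---|---|
| poor | 300 | 0 | 0 |
| moderate | 0 | 300 | 300 |
| good | 0 | 0 | 0 |

*Table 2: Observational data on 900 patients.*

The best single treatment has mean $1$. The data give
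$$a^1=(\tfrac13,0,0),\quad b^1=(0,\tfrac13,\tfrac13),\quad a^2=(\tfrac13,\tfrac13,\tfrac13),\quad b^2=(\tfrac23,\tfrac13,\tfrac13).$$
Hence $[L_1,U_1]=[0,\tfrac13]$ and $[L_2,U_2]=[\tfrac13,\tfrac23]$. Adding these intervals places the gain $E[Y^{\max}]-1$ in $[0,\tfrac23]$, which leaves the clinic's question open.

However, $U_1$ is attained only if every patient who chooses Treatment 1 belongs to $Q_1$, while $U_2$ is attained only if none of them belongs to $Q_2$. Inequality (5), with treatments $(2,3,1)$, levels $(2,2,1)$ and $s=0$, gives
$$P(Q_1)+P(Q_2)\le b_2^2+b_3^2+b_1^1=\tfrac23.\tag{6}$$
Equality is reached with $z^1=0$ and $z^2=(0,\tfrac13,\tfrac13)$. The sharp interval for the gain is therefore $[\tfrac13,\tfrac23]$. Perfect personalization helps in every compatible model.

### 4.2 Certifying Sharpness in the Hypertension Example

Consider the hypertension data in Tables 1 and 2 of Shu et al. [2025]. In units of $1/900$,
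$$a^1=(131,45,38),\quad b^1=(7,765,82),\quad a^2=(199,67,521),\quad b^2=(8,767,268),$$
and $p=(200,118,582)$. This gives $[L_1,U_1]=[0,89]$ and $[L_2,U_2]=[134,207]$.

The vectors $z^1=(82,0,7)$ and $z^2=(199,0,8)$ satisfy Theorem 4(b), so here the two upper bounds are attained together. The best single treatment has mean $1455/900$. The sharp interval for the gain from perfect personalization is $[49/900,\,211/900]\approx[0.054,\,0.234]$.

## 5 Worst-Case Instances

The first example is extremal for parts (i) and (iii) of Theorem 5. Part (ii) needs a family that grows with $n$.

For $n\ge3$, let $Y$ take values $0,\dots,n-1$, and let $Q_t=\{Y^{\max}<t\}$ for $1\le t\le n-1$. Put
$$\lambda=\frac1{2nF_{n-2}},\qquad(\beta_1,\dots,\beta_n)=\lambda\,(F_{n-2},F_{n-2},F_{n-3},\dots,F_0).$$
The observational data are $P(x_i,Y=0)=1/n$ for every $i$. In the experiment, $Y_{x_i}$ equals $0$ with probability $1/n+\beta_i$, and equals $\min\{n+1-i,\,n-1\}$ otherwise.

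The appendix shows that for these data the largest compatible value of $\sum_tP(Q_t)$ is exactly $c_n\sum_tU_t$. For $n=5$, the separate upper bounds are $(2,4,5,8)/40$. They add up to $19/40$, but no model exceeds $12/40$.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| Chains | 2/3 | 2/3 | 12/19 | 5/8 | 34/55 | 8/13 | 46/75 | 0.6104… |
| All threshold queries | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 | 1/7 | 1/8 | 0 |

*Table 3: The largest fraction of all upper bounds that one model can always reach.*

## 6 Conclusion

We studied whether the sharp bounds on nested probabilities of causation can hold in one population. The lower bounds always can. With three or more treatments, the upper bounds are linked by cross-level inequalities, whose worst-case cost we determined exactly. Theorems 3 and 4 together determine the sharp bounds on every coordinatewise monotone function of the chain's probabilities. These include the mean and the quantiles of the best, or of the worst, potential outcome.

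Some questions remain open. We have not described the whole identified set of $(P(Q_1),\dots,P(Q_K))$, which is needed for weights of mixed sign. We also do not know the optimal ratio for a union of a few chains, which lies between the settings of Theorems 5 and 7.

## A Supplemental Material

### A.1 Constructing compatible models

We build models on $\Omega=[0,1)$ with Lebesgue measure $|\cdot|$. Partition $\Omega$ into intervals $\Omega_i$ of length $p_i$, and set $X=x_i$ on $\Omega_i$. All sets below are finite unions of intervals, and null sets are ignored.

**Lemma 8 (Realization).**

**(a)** Suppose $Z^1\subseteq\dots\subseteq Z^K$ satisfy $|Z^t\cap\Omega_i|\le a_i^t$ and $|Z^t\setminus\Omega_i|\le b_i^t$ for all $i,t$. Then some compatible model has $Q_t\supseteq Z^t$ for all $t$.

**(b)** Suppose $H_i^t\subseteq\Omega_i$ and $G_i^t\subseteq\Omega\setminus\Omega_i$ are nonincreasing in $t$, with $|H_i^t|\le p_i-a_i^t$ and $|G_i^t|\le d_i^t$. Then in some compatible model, $Q_t$ is disjoint from $\bigcup_i(H_i^t\cup G_i^t)$ for all $t$.

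*Proof.* Let $S^1\subseteq\dots\subseteq S^K\subseteq W$, and let $m_1\le\dots\le m_K\le|W|$ satisfy $|S^t|\le m_t$. Then the $S^t$ can be enlarged to nested subsets of $W$ of measures exactly $m_t$. To see this, order $W$ as $S^1,\ S^2\setminus S^1,\ \dots,\ W\setminus S^K$ and take initial segments.

Fix $i$. In case (a), apply this enlargement to the sets $Z^t\cap\Omega_i$ and to the sets $Z^t\setminus\Omega_i$. In case (b), apply it to the $H_i^t$ and to the $G_i^t$ in reverse order of $t$, and take complements in $\Omega_i$ and $\Omega\setminus\Omega_i$. Either way we obtain nondecreasing sets $I_i^t\subseteq\Omega_i$ and $O_i^t\subseteq\Omega\setminus\Omega_i$ of measures $a_i^t$ and $b_i^t$.

Take all sets to be empty at level $0$ and full at level $K+1$. For $1\le t\le K+1$, define $Y_{x_i}$ as follows.

- On $I_i^t\setminus I_i^{t-1}$, it takes each value $y\in A_i^t\setminus A_i^{t-1}$ on a set of measure $P(x_i,y)$.
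- On $O_i^t\setminus O_i^{t-1}$, it takes each value $y\in B_i^t\setminus B_i^{t-1}$ on a set of measure $P(y_{x_i})-P(x_i,y)$.

The masses match by the definitions of $a_i^t$ and $b_i^t$. The resulting model is compatible, and $Q_t=\bigcap_i(I_i^t\cup O_i^t)$. Both claims follow. ∎

### A.2 Joint attainment of the lower bounds

*Proof of Theorem 3.* In any model, $Q_t$ is obtained from $\bigcup_i\{X=x_i,Y\in A_i^t\}$ by deleting the events $\{X\ne x_j,\,Y_{x_j}\notin B_j^t\}$. The $j$th deleted event has probability $d_j^t$ and misses $\{X=x_j\}$. The union bound therefore gives $P(Q_t)\ge L_t$.

It remains to construct sets as in Lemma 8(b) that leave measure at most $L_t$ uncovered at level $t$. We solve a flow problem at one breakpoint and extend the solution in both directions. This follows the idea of nested cuts in parametric flows [Gallo et al., 1989].

*The breakpoint.* Put $a_i^0=0$, $d_i^0=1-p_i$, $a_i^{K+1}=p_i$ and $d_i^{K+1}=0$. Interpolate linearly to real $\tau\in[0,K+1]$, and define
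$$\Lambda(\tau)=\sum_ia_i^\tau-\sum_id_i^\tau,\qquad\Lambda_k(\tau)=a_k^\tau-\sum_{i\ne k}d_i^\tau.$$
Let $\sigma$ be the least $\tau$ at which
$$\Lambda(\tau)\ge0\qquad\text{and}\qquad d_k^\tau\le\sum_{i\ne k}a_i^\tau\quad\text{for all }k.\tag{7}$$
These conditions hold at $K+1$. They fail at $0$, since $\Lambda(0)=1-n$. Hence $\sigma$ exists, and one of the inequalities in (7) is an equality at $\sigma$.

Choose $H_i\subseteq\Omega_i$ of measure $p_i-a_i^\sigma$. We want disjoint sets $G_k\subseteq\bigcup_{i\ne k}(\Omega_i\setminus H_i)$ of measures $d_k^\sigma$. By the supply–demand theorem [Gale, 1957], they exist if every collection of indices $k$ requires at most the total space available to it. For a single index, this is the second condition in (7). Two or more indices together can use all the space $\sum_ia_i^\sigma$, so the first condition suffices for them.

The $2n$ sets $H_i,G_i$ are disjoint. They leave uncovered a set $W$ of measure $\Lambda(\sigma)$.

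*Levels $t\ge\sigma$.* Take initial segments $H_i^t\subseteq H_i$ and $G_i^t\subseteq G_i$ of measures $p_i-a_i^t$ and $d_i^t$. They are disjoint, so the uncovered measure is $\Lambda(t)\le L_t$.

*Levels $t<\sigma$.* If $\Lambda(\sigma)=0$, keep the sets $H_i$ and $G_i$, which already cover $\Omega$.

Otherwise $d_k^\sigma=\sum_{i\ne k}a_i^\sigma$ for some $k$. Then $G_k$ fills $\bigcup_{i\ne k}(\Omega_i\setminus H_i)$, so $W\subseteq\Omega_k$. Also $|W|=\Lambda(\sigma)=\Lambda_k(\sigma)>0$. Since $\Lambda_k(0)\le0$, there is $\rho<\sigma$ with $\Lambda_k(\rho)=0$.

Split $W$ into a piece $W_k$ of measure $a_k^\sigma-a_k^\rho$ and pieces $W_i$ of measure $d_i^\rho-d_i^\sigma$ for $i\ne k$. These measures add up to $\Lambda_k(\sigma)-\Lambda_k(\rho)=|W|$. With $t'=\max\{t,\rho\}$, form the sets of level $t$ as follows:

- add to $H_k$ the initial segment of $W_k$ of measure $a_k^\sigma-a_k^{t'}$;
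- for $i\ne k$, add to $G_i$ the initial segment of $W_i$ of measure $d_i^{t'}-d_i^\sigma$;
- leave the other sets unchanged.

The second step is allowed because $W_i\subseteq\Omega_k$ lies outside $\Omega_i$. The sets satisfy the hypotheses of Lemma 8(b). Since $\Lambda_k$ is nondecreasing, the uncovered measure is $\Lambda_k(t')=\Lambda_k(t)^+\le L_t$. ∎

### A.3 Cross-level inequalities

*Proof of Theorem 4.*

**(a) ⇒ (c).** The left sides in (c) are nondecreasing in $q$, so it suffices to treat $q_t=P(Q_t)$ for a compatible model. Put $z_i^t=P(Q_t,x_i)$ and $z^0=0$. These vectors are nondecreasing in $t$ and satisfy (4). In particular, $q_t\le\sum_ia_i^t$. For each $l$,
$$q_{t_l}-b_{i_l}^{t_l}-a_{i_l}^s\ \le\ z_{i_l}^{t_l}-z_{i_l}^s\ \le\ z_{i_l}^{t_1}-z_{i_l}^s.$$
The indices $i_l$ are distinct, so the right sides add up to at most $q_{t_1}-q_s$. Cancelling $q_{t_1}$ gives (5).

**(c) ⇒ (b).** We use a version of the earliest-deadline rule for scheduling with release times [Horn, 1974]. Define
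$$D_i^t=\max_{0\le r\le t}(q_r-b_i^r).$$
These numbers are nonnegative and nondecreasing in $t$. Inequality (5) with $m=1$ and $s=t_1=r$ gives $q_r-b_i^r\le a_i^r$, so $D^t\le a^t$. It suffices to find nondecreasing vectors $z^t$ with $D^t\le z^t\le a^t$ and coordinate sum $q_t$.

We first show that
$$\sum_i(D_i^t-a_i^s)^+\le q_t-q_s\qquad(0\le s\le t\le K).\tag{8}$$
This is clear if no term is positive. If the $i$th term is positive, the maximum defining $D_i^t$ is attained at a level greater than $s$, because $D^s\le a^s$. List these indices so that their levels satisfy $t\ge t_1\ge\dots\ge t_m>s$. By (5), the sum in (8) is at most $q_{t_1}-q_s\le q_t-q_s$.

Put $D^{K+1}=a^K$, and interpolate linearly to obtain $D^\tau$ for $\tau\in[0,K+1]$. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Starting from $z^0=0$, define
$$z^t=z^{t-1}\vee\big(a^t\wedge D^{\tau_t}\big),$$
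where $\tau_t$ is chosen to make the coordinate sum equal to $q_t$. Such a choice exists by continuity: the sum is $q_{t-1}$ at $\tau_t=0$, and it is $\sum_ia_i^t\ge q_t$ at $\tau_t=K+1$. By induction, $z^{t-1}\le z^t\le a^t$.

Fix $t$. Let $s$ be the largest index in $\{1,\dots,t\}$ with $\tau_s\ge t$, or $s=0$ if there is none. Then $z^s\ge a^s\wedge D^t$. Since $\tau_r<t$ for $s<r\le t$, we also have $z^t\le z^s\vee D^t$. By (8),
$$q_t-q_s=\sum_i(z_i^t-z_i^s)\le\sum_i(D_i^t-z_i^s)^+\le\sum_i(D_i^t-a_i^s)^+\le q_t-q_s.$$
Equality holds throughout, so $z^t=z^s\vee D^t\ge D^t$.

**(b) ⇒ (a).** Let $Z^t\cap\Omega_i$ be the initial segment of $\Omega_i$ of length $z_i^t$, and apply Lemma 8(a). ∎

### A.4 Optimal constants for the upper bounds

We first reduce the inequalities (5) to statements about at most $2n$ numbers.

An *array of size $M$* consists of numbers $\pi_1,\dots,\pi_M\ge0$ with $\sum_j\pi_j\le1$, and numbers $\beta_j\in[0,1-\pi_j]$. Put $\delta_j=1-\pi_j-\beta_j$. For $2\le j\le M$, define
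$$u_j=\min\Big\{\min_{l\le j}(\pi_l+\beta_l),\ \min_{S\subseteq\{1,\dots,j\},\,|S|\ge2}\frac{\sum_{l\in S}\beta_l}{|S|-1}\Big\},\qquad v_j=\Big(1-\sum_{l\le j}\delta_l\Big)^+.$$
Both sequences are nonnegative and nonincreasing. Since $u_j\le\beta_{j-1}+\beta_j$,
$$\sum_{j=2}^Mu_j\le2\sum_{j=1}^M\beta_j.\tag{9}$$

**Lemma 9 (Reduction to arrays).** Let $f$ be nondecreasing in each argument on $[0,\infty)^2$. Assume $f(0,0)=0$ and $f(u+\alpha,v+\alpha)\le f(u,v)+\alpha$ for $\alpha\ge0$. If
$$\sum_{j=2}^Mf(u_j,v_j)\le\sum_{j=1}^M\beta_j\tag{10}$$
for every array of size $2\le M\le n$, then $q_t=f(U_t,L_t)$ is reachable.

*Proof.* We check Theorem 4(c). The vector $q$ is nondecreasing, and $0\le q_t\le f(U_t,U_t)\le U_t$. By (2), this gives $q_t\le\sum_ia_i^t$ and the case $m=1$ of (5).

Let $m\ge2$, and relabel the treatments so that $i_l=l$. Form the array $\pi_l=p_l$, $\beta_l=b_l^{t_l}$ for $l\le m$. Then $\delta_l=d_l^{t_l}$. For $l\le j$ we have $b_l^{t_j}\le\beta_l$ and $d_l^{t_j}\ge\delta_l$.

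Since $a_l\le p_l$ at every level, (2) gives $U_{t_j}\le u_j$. Since $\sum_ia_i\le1$ and $a_k+d_k\le1$ at every level, (1) gives $L_{t_j}\le v_j$. Hence (10) implies (5) when $s=0$.

Now let $s\ge1$ and $\alpha=\sum_{l\le m}a_l^s$. If $m=n$, then $q_s\le\alpha$, and we add this to the inequality for $s=0$.

If $m<n$, extend the array to size $M=m+1$ by setting $\pi_M=\sum_{i>m}p_i$ and $\beta_M=0$. Then
$$u_M\ge\min\{\pi_M,\beta_1,\dots,\beta_m\},\qquad v_M=\Big(\pi_M-\sum_{l\le m}\delta_l\Big)^+.$$
We have $U_s\le\sum_ia_i^s\le\alpha+\pi_M$, and $U_s\le a_l^s+b_l^s\le\alpha+\beta_l$ for $l\le m$. Thus $U_s\le\alpha+u_M$.

In (1) at level $s$, the terms indexed by $k\le m$ are at most $\alpha$. The middle term and the terms indexed by $k>m$ are at most $\alpha+\pi_M-\sum_{l\le m}\delta_l$. Thus $L_s\le\alpha+v_M$.

It follows that $q_s\le f(u_M,v_M)+\alpha$. Now (10) for the extended array gives (5). ∎

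*Proof of Theorem 5.* The functions $u$, $(u+v)/2$, $c_nu$ and $(u-\frac16)^+$ meet the assumptions on $f$ in Lemma 9. For reachability, it remains to verify (10). For $n=2$ and $f=u$, it reads $u_2\le\beta_1+\beta_2$, which holds by definition.

**Part (i).** We show that $\sum_{j\ge2}(u_j+v_j)\le2\sum_j\beta_j$. There are three cases.

*Case 1: $v_2=0$.* All the $v_j$ vanish, and the claim is (9).

*Case 2: $v_2>0$ and $v_j=0$ for all $j\ge3$.* Here
$$v_2=\beta_1+\beta_2-(1-\pi_1-\pi_2)\le\beta_1+\beta_2-\sum_{j\ge3}\pi_j.$$
Adding $u_2\le\beta_1+\beta_2$ and $u_j\le\pi_j+\beta_j$ for $j\ge3$ proves the claim.

*Case 3: $v_3>0$.* Here $v_2=1-\delta_1-\delta_2$ and $v_3=v_2-\delta_3$. Also $u_2\le1$, $u_3\le1-\delta_3$, and $u_j,v_j\le1-\delta_j$ for $j\ge4$. The sum is therefore at most
$$2\Big(M-1-\sum_j\delta_j\Big)=2\Big(\sum_j\pi_j+\sum_j\beta_j-1\Big)\le2\sum_j\beta_j.$$

**The sequence $c_n$.** Put $N_j=F_j+F_{j-2}-1$. Then $N_2=0$, $N_3=2$, $N_4=3$ and $N_{j+1}=N_j+N_{j-1}+1$. For $j\ge3$,
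$$\frac1{c_j}=\frac32+\varepsilon_j,\qquad\text{where }\ \varepsilon_j=\frac{F_{j-2}-1}{2N_j}.$$
Let $\gamma=(5-\sqrt5)/10$ and $\psi=(1-\sqrt5)/2$. Then $F_{j-2}=\gamma(N_j+1-\psi^{j-2})$, because both sides satisfy the Fibonacci recurrence and agree at $j=2,3$. Hence
$$2\varepsilon_j=\gamma-\frac{\nu_j}{N_j},\qquad\text{where }\ \nu_j=1-\gamma+\gamma\psi^{j-2}.$$

Let $j\ge4$. From $0.27<\gamma<0.28$ and $|\psi^{j-2}|<0.4$, we get $0.6<\nu_j<0.85$. From $N_j\le2N_{j-1}+1$, we get $N_{j+1}\ge\frac32N_j$. So $\nu_j/N_j$ decreases strictly to $0$ for $j\ge4$, and
$$0=\varepsilon_3=\varepsilon_4<\varepsilon_5<\cdots,\qquad\varepsilon_j\to\gamma/2.$$
This proves the stated monotonicity. It also gives $c_n\to2/(3+\gamma)=(35+\sqrt5)/61$.

**Part (ii).** Since $\varepsilon_M\le\varepsilon_n$ for $3\le M\le n$, and the case $M=2$ is immediate, it suffices to prove
$$\sum_{j=2}^Mu_j\le\Big(\frac32+\varepsilon_M\Big)\sum_{j=1}^M\beta_j\qquad(M\ge3).\tag{11}$$
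For $M=3$, add the two inequalities
$$u_2\le\beta_1+\beta_2,\qquad u_3\le\tfrac12(\beta_1+\beta_2+\beta_3).\tag{12}$$

Let $M\ge4$ and $\varepsilon=\varepsilon_M$. For $3\le j\le M$, define
$$e_j=N_j(\varepsilon-\varepsilon_j)=N_j\varepsilon-\tfrac12(F_{j-2}-1).$$
Then $e_3=2\varepsilon$, $e_4=3\varepsilon$ and $e_M=0$. The recurrences for $N_j$ and $F_j$ give
$$e_{j+1}=e_j+e_{j-1}+\varepsilon-\tfrac12\qquad(4\le j<M).$$
For $j\ge4$, the inequalities $\varepsilon_j\le\varepsilon<\gamma/2$ give $0\le e_j<\nu_j/2<\frac12$.

Average the bounds on $u_4$ from $S=\{1,2,3,4\}$ and $S=\{3,4\}$, with weights $3\varepsilon$ and $1-3\varepsilon$. This gives
$$u_4\le\varepsilon(\beta_1+\beta_2)+(1-e_3)(\beta_3+\beta_4).\tag{13}$$
For $4\le j<M$, average the bounds on $u_{j+1}$ from $S=\{j-1,j,j+1\}$ and $S=\{j,j+1\}$, with weights $2e_j$ and $1-2e_j$. This gives
$$u_{j+1}\le e_j\beta_{j-1}+(1-e_j)(\beta_j+\beta_{j+1}).\tag{14}$$

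Add (12), (13) and all the inequalities (14). Using $e_M=0$, the total coefficients on the right are as follows.

| Term | Coefficient |
|---|---|
| $\beta_1,\ \beta_2$ | $1+\frac12+\varepsilon$ |
| $\beta_3$ | $\frac12+(1-e_3)+e_4=\frac32+\varepsilon$ |
| $\beta_j$ for $4\le j<M$ | $(1-e_{j-1})+(1-e_j)+e_{j+1}=\frac32+\varepsilon$ |
| $\beta_M$ | $1-e_{M-1}\le1$ |

This proves (11).

**Part (iii).** If $u_2\le\frac16$, there is nothing to prove. Otherwise, delete the final indices $j$ with $u_j\le\frac16$. This leaves the left side of (10) unchanged and does not increase the right side. We must then show that
$$\Delta:=\sum_{j=2}^Mu_j-\sum_{j=1}^M\beta_j\le\frac{M-1}6.$$
Since $u_2\le\pi_1+\beta_1$ and $u_j\le\pi_j+\beta_j$,
$$u_2+\Delta=(u_2-\beta_1)+\sum_{j\ge2}(u_j-\beta_j)\le1.\tag{15}$$

- If $M=2$, then $\Delta\le0$.
- If $M=3$, then (12) gives $\sum_j\beta_j\ge\frac12u_2+u_3$. So $\Delta\le\frac12u_2$, and (15) gives $\Delta\le\frac13$.
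- If $M=4$, then (11) gives $\Delta\le\frac13\sum_ju_j\le u_2$. So (15) gives $\Delta\le\frac12$.
- If $M\ge5$, then (9) gives $\Delta\le\frac12(M-1)u_2$. So (15) gives $\Delta\le\frac{M-1}{M+1}\le\frac{M-1}6$.

**Optimality of $\frac12$ and $\frac16$.** Use the data of Section 4.1. For $n>3$, add treatments with $p_i=0$ and $Y_{x_i}=0$ surely, which changes neither the bounds nor (6).

If $L_t+\theta(U_t-L_t)$ is reachable, then (6) gives $\frac13+\frac23\theta\le\frac23$, so $\theta\le\frac12$. If $(U_t-\eta)^+$ is reachable, then (6) gives $1-2\eta\le\frac23$, so $\eta\ge\frac16$.

**Optimality of $c_n$.** Use the data of Section 5. At level $t=n+1-j$, where $2\le j\le n$, they give
$$a_i^t=\frac1n\ \text{ for all }i,\qquad b_i^t=\beta_i\ \text{ for }i\le j,\qquad b_i^t=1-\frac1n\ \text{ for }i>j.$$
Apply (5) with $s=0$, $m=n$, $i_l=l$, $t_1=n-1$, and $t_l=n+1-l$ for $l\ge2$. Since $F_0+\dots+F_{n-2}=F_n-1$, every compatible model satisfies
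$$\sum_tP(Q_t)\le\sum_i\beta_i=\lambda N_n.\tag{16}$$

Define $h_2=2\beta_1$, $h_3=\frac12(\beta_1+\beta_2+\beta_3)$, and $h_j=\beta_{j-2}$ for $4\le j\le n$. Each $h_j$ is at most $1/n$, and
$$\sum_{i\le j}(h_j-\beta_i)^+=h_j.$$
For $j=2,3$ this follows by substitution, using $\beta_1=\beta_2\ge\beta_3$. For $j\ge4$, only $i=j-1$ and $i=j$ can contribute, and the identity follows from $\beta_{j-2}=\beta_{j-1}+\beta_j$.

Set $z_i=(h_j-\beta_i)^+$ for $i\le j$, and $z_i=0$ otherwise. This vector satisfies (4) for the single query $Q_{n+1-j}$, with total $h_j$. Theorem 4 with $K=1$ gives $U_{n+1-j}\ge h_j$. Therefore
$$\sum_tU_t\ge\lambda\Big(3F_{n-2}+\tfrac12F_{n-3}+F_n-2\Big)=\frac\lambda2\,(3F_n+4F_{n-2}-4)=\frac{\lambda N_n}{c_n},$$
where we used $F_n=2F_{n-2}+F_{n-3}$.

By (16), every compatible model has $\sum_tP(Q_t)\le c_n\sum_tU_t$. So $c_n$ cannot be increased, and part (ii) shows that equality is attained. ∎

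*Proof of Corollary 6.* Theorem 3 gives the minimum and Theorem 4 gives the maximum. Mixtures of the two extremal models give every value between them. The three estimates follow from Theorem 5. The instances used there for optimality involve the unweighted sum $\sum_tP(Q_t)$, so they also prove optimality here. ∎

### A.5 Queries that are not nested

*Proof of Theorem 7.* For $\omega\in\Omega_j$, let $T(\omega)$ be the distance from $\omega$ to the left endpoint of $\Omega_j$.

On $\Omega_i$, let $Y_{x_i}$ be the nondecreasing function of $T$ that gives each $y$ the mass $P(x_i,y)$. On $\Omega\setminus\Omega_i$, let it be the nondecreasing function of $T$ that gives each $y$ the mass $P(y_{x_i})-P(x_i,y)$. These functions exist because $T$ has no atoms, and they define a compatible model.

Fix a threshold query $Q$. Inside $\Omega_i$, the event $\{Y_{x_i}\le\theta_i\}$ is $\{T\le a_i\}$. Outside $\Omega_i$, it is $\{T\le r_i\}$ for some $r_i\ge0$ with $\sum_{j\ne i}\min\{p_j,r_i\}=b_i$. Hence $r_i\ge b_i/(n-1)$.

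By Theorem 4 with $K=1$, some $z\ge0$ satisfies (4) with total $U(Q)$. It has $z_j\le a_j$, and $z_j\le b_i$ for all $i\ne j$. Thus
$$P(Q,x_j)=\min\Big\{a_j,\ \min_{i\ne j}r_i\Big\}\ge\frac{z_j}{n-1}.$$
Summing over $j$ proves the bound.

For optimality, let $Y\in\{0,1\}$, with $P(x_i,Y=1)=1/n$ and $P(Y_{x_i}=0)=1/n$ for all $i$. For $j=2,\dots,n$, consider the threshold query
$$Q^{(j)}=\{Y_{x_i}=0\text{ for all }i\ne j\}.$$
Formula (2) gives $U(Q^{(j)})=1/n$. The observed outcome is always $1$, so $Q^{(j)}\subseteq\{X=x_j,\,Y_{x_1}=0\}$ almost surely. These $n-1$ events are disjoint and have total probability at most $1/n$. In every compatible model, some $j$ therefore has $P(Q^{(j)})\le U(Q^{(j)})/(n-1)$. ∎
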